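# A Square-Root Law for the Worst-Case Complexity of Cooperative $\mathcal H_\infty$-Estimation over Sampled Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative estimators reconstruct only local states, and with ideal links their complexity can be independent of the number $N$ of subsystems. We show that sampling destroys this property, and we determine the worst-case cost. For undamped mass–spring chains with bounded frequencies and a position sensor at every node, exponential convergence forces the product of local order and packet size to grow linearly in $N$. This holds for every sampling period, even for continuous nonlinear time-varying estimators. Conversely, on every connected two-way network with bounded degree and subsystem size, linear periodic estimators with order and packet size $O(\sqrt N)$ exist whenever the sampled plant is observable. The same budget preserves the squared $\mathcal H_\infty$-levels of any uniformly bounded and uniformly stable ideal-link design up to $O(h)$, for all sampling periods $h$ below a threshold independent of $N$. For the same chains with continuous links and any positive delay, the least order of stable linear time-invariant estimators is $\Theta(\log N)$.

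## I. Introduction

Distributed observers allow a network of sensors to reconstruct a state that no single sensor can detect. Their existence is well understood [2]–[4]. In these designs every node reconstructs the entire state, so the local order grows linearly with the plant. For sensors of bounded dimension, this is also true of the reduced-order observer in [5].

Wu, Ugrinovskii and Allgöwer [1] proposed *cooperative estimation* to remove this growth. Each node estimates a few coordinates and uses its neighbors' estimates to cancel the physical couplings. When their design inequalities are feasible, the errors converge exponentially and satisfy an $\mathcal H_\infty$ bound, with a local order independent of $N$. Under suitable assumptions, local resources also suffice for near-optimal distributed control [6], [7].

The design in [1] assumes continuous and instantaneous communication. Sampled data have been treated for observers that reconstruct the entire state [8]–[10]. For estimators of partial states there is an additional difficulty: the sampled dynamics $e^{hA}$ are dense even when $A$ is sparse. Sparse approximations of $e^{hA}$ can be adequate for feedback stabilization [11], [12]. In an estimator, however, the approximation error multiplies a plant state that need not decay. To our knowledge, it has been open whether some other design retains both convergence and size-independent complexity.

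We prove that in general none does, and we find the growth rate that is necessary and sufficient. Let $m$ be the number of states per node, and let $b$ be the number of reals sent over a link per sampling period.

1. On every undamped chain with position sensors and frequencies at most $\Omega$, exponential convergence requires $m(4b+2+h\Omega/\pi)>N$ (Theorem 1). With ideal links, the same plants need only two states per node.
2. For bounded degree and subsystem size, every plant that is observable after sampling admits estimators with $m=O(N/p)$ and $b=O(p)$, for each $1\le p\le\lceil\sqrt N\rceil$ (Theorem 2). The worst-case value of $\max(m,b)$ is therefore $\Theta(\sqrt N)$.
3. On such networks, every ideal-link design with uniform bounds and uniform decay has a sampled version of complexity $O(\sqrt N)$. For small $h$, its performance loss is $O(h)$ uniformly in $N$ (Theorem 3).
4. On the same chains, any positive delay in continuous links raises the least order of stable time-invariant linear estimators to $\Theta(\log N)$ (Theorem 4).

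Cut conditions for linear networks appear in [13]. Our first lower bound uses a cut in space and time, in the spirit of [14], and the Borsuk–Ulam theorem, as in nonlinear approximation [15]. The constructions borrow the Lambert series [17], staggered flooding [18] and clock trees with equal path lengths [19].

Section II introduces the system class. Section III states the sampled estimation problem and proves Theorems 1–3. Section IV compares ideal, delayed and sampled links on a chain, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean, induced or $\mathcal L_2$ norm. For a sequence $u$, we set $\|u\|_h^2=h\sum_{t\ge0}\|u[t]\|^2$. The constant $c$ may change from line to line. In the theorems and lemmas, $O(\cdot)$ hides only absolute constants.

### A. Communication graphs

The graph is undirected and connected, with $N\ge2$ nodes and degree at most $\Delta$. The neighborhood of node $k$ is $\mathcal N_k$, and $\operatorname{dist}$ is the graph distance. A block matrix is *local* if its $(k,j)$ block vanishes whenever $\operatorname{dist}(k,j)>1$.

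### B. System model

The plant is
$$\dot x=Ax+Bv,\qquad y=Cx+\eta,\tag{1}$$
where $x\in\mathbb R^n$ and $y$ stack the subsystem states $x_k$ and outputs $y_k$. Node $k$ estimates a partial state $x^{(k)}$. This is a subvector of $x$ containing all components on which $y_k$ depends. Partial states may overlap, and we stack them as $\chi=Ex$. All $x_k$ and $x^{(k)}$ have dimension at most $\sigma$. The estimation error is $\epsilon=\chi-\hat\chi$.

### C. Cooperative estimators with ideal links

Written for all nodes at once, the estimators of [1] have the form
$$\dot{\hat\chi}=\bar A\hat\chi+L(y-\bar C\hat\chi),\qquad \bar AE=EA,\quad \bar CE=C,\tag{2}$$
with $\hat\chi(0)=0$. The matrices $L$ and $\bar C$ are block diagonal. The matrix $\bar A$ is local. It collects the subsystem dynamics, the couplings and the fusion terms, the last of which vanish on the range of $E$. The performance guarantee is
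$$\int_0^\infty\epsilon^\top W\epsilon\,dt\le\omega^2\|v\|^2+\gamma^2\|\eta\|^2+I_0,\tag{3}$$
where $W\ge0$ and $I_0$ is a quadratic form in $x(0)$. In [1] the term $\omega^2\|v\|^2$ is counted once per node, which amounts to rescaling $v$.

### D. Oscillator chains

An *oscillator chain* is the following plant on the path $1,\dots,N$:
$$\ddot z=-Kz+v,\qquad y_k=z_k+\eta_k,\qquad x^{(k)}=x_k=(z_k,\dot z_k).\tag{4}$$
Here $K$ is symmetric and tridiagonal, $K_{k,k+1}\neq0$, and $0<K\le\Omega^2I$. Unequal masses are covered by rescaling $z_k$.

The eigenvalues of $K$ are simple. Hence the spectrum $\Lambda$ of $A$ consists of $2N$ distinct imaginary numbers of modulus at most $\Omega$, and $e^{At}$ is bounded on $\mathbb R$. The mode $\lambda\in\Lambda$ is $z_k(t)=\varphi_k(\lambda)e^{\lambda t}$, where $\varphi_0=0$, $\varphi_1=1$ and
$$K_{k,k+1}\varphi_{k+1}(s)=-(s^2+K_{kk})\varphi_k(s)-K_{k,k-1}\varphi_{k-1}(s).\tag{5}$$
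We set $K_{1,0}=1$. The polynomial $\varphi_k$ has degree exactly $2k-2$.

Both lower bounds use the following case of a classical zero count.

**Lemma 1** ([16, Part III, Problem 206.2]). *Let $h>0$, and let $P_0,\dots,P_{d-1}$ be polynomials of degree less than $\nu$, not all zero. Then $\sum_jP_j(s)e^{jhs}$ has at most $d\nu-1+(d-1)h\Omega/\pi$ zeros in the strip $|\operatorname{Im}s|\le\Omega$. In particular, it has fewer than $d(\nu+h\Omega/\pi)$ zeros there.*

## III. Sampled Cooperative Estimation and the Estimator Design

Fix $h>0$. Write $\Phi=e^{hA}$, $x[t]=x(th)$ and $y[t]=Cx[t]+\eta[t]$. A *sampled estimator* of order $m\ge1$ and packet size $b$ is
$$\begin{aligned}\mu_{jk}[t]&=g_{jk}(t,\xi_j[t],y_j[t])\in\mathbb R^b,\\ \big(\xi_k[t+1],\hat x^{(k)}[t]\big)&=f_k\big(t,\xi_k[t],y_k[t],(\mu_{jk}[t])_{j\in\mathcal N_k}\big),\end{aligned}\tag{6}$$
with $\xi_k\in\mathbb R^m$ and $\xi_k[0]=0$. For each $t$, the maps $f_k$ and $g_{jk}$ are arbitrary continuous functions. All buffers count towards $m$, whereas gains computed offline do not. The *complexity* is $\max(m,b)$.

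**Problem 1.** Find an estimator (6) with the following two properties.

(i) If $v=0$ and $\eta=0$, then $\|\epsilon[t]\|\le c\rho^t\|x(0)\|$ for all $x(0)$, with constants $c$ and $\rho<1$.

(ii) For some finite $\omega,\gamma$ and some quadratic form $I_0$ in $x(0)$,
$$h\sum_{t\ge0}\epsilon[t]^\top W\epsilon[t]\le\omega^2\|v\|^2+\gamma^2\|\eta\|_h^2+I_0.$$

### A. Communication and memory requirements

**Theorem 1.** *If an estimator (6) for an oscillator chain has property (i), then*
$$m\,(4b+2+h\Omega/\pi)>N.\tag{7}$$
*In particular, its complexity exceeds $\sqrt{N/(6+h\Omega/\pi)}$.*

*Proof.* Suppose that (7) fails. Put $\ell=2b+1$ and $d=2m$. Then $\ell<N$ and
$$d(2\ell+h\Omega/\pi)\le2N,\qquad m\ell+bd<\ell d.\tag{8}$$

We first show that, for undisturbed motions, the $2\ell d$ numbers $z_k[t],\dot z_k[t]$ with $k\le\ell$ and $0\le t<d$ are linearly independent functions of $x(0)$. Suppose that they satisfy a nontrivial relation with coefficients $\alpha_{kt},\beta_{kt}$. Applying it to each mode gives
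$$\sum_{t=0}^{d-1}P_t(\lambda)e^{th\lambda}=0\quad(\lambda\in\Lambda),\qquad P_t(s)=\sum_{k=1}^{\ell}(\alpha_{kt}+\beta_{kt}s)\varphi_k(s).$$
The polynomials $\varphi_k$ and $s\varphi_k$ have distinct degrees below $2\ell$, so some $P_t$ is nonzero. Lemma 1 and (8) then allow fewer than $2N$ zeros, a contradiction.

Consequently there is a linear map $J:\mathbb R^{\ell d}\to\mathbb R^{2N}$ such that the motion starting at $Ju$ satisfies
$$z_k[t]=0,\qquad \dot z_k[t]=u_{kt}\qquad(k\le\ell,\ 0\le t<d).$$

Fix $t_0\ge0$. For a unit vector $u$, run the plant and the estimator without disturbances from $x(0)=\Phi^{-t_0}Ju$. These initial states are bounded independently of $t_0$. Let $\Gamma(u)$ consist of the states $\xi_1[t_0],\dots,\xi_\ell[t_0]$ and the packets $\mu_{\ell+1,\ell}[t]$ in the window $t_0\le t<t_0+d$.

The map $\Gamma$ is continuous from the unit sphere of $\mathbb R^{\ell d}$ to $\mathbb R^{m\ell+bd}$. By (8) and the Borsuk–Ulam theorem, $\Gamma(u)=\Gamma(-u)$ for some $u$.

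In these two runs, nodes $1,\dots,\ell$ enter the window in the same state. During the window they measure zero and receive the same packets from outside. They therefore produce the same estimates, while the true velocities are $u$ and $-u$. In one of the runs,
$$\sum_{t=t_0}^{t_0+d-1}\|\epsilon[t]\|^2\ge1.$$
For large $t_0$, this contradicts (i). ∎

*Remark 1.* The proof uses only the total number $b$ of reals that cross the link in one period. Thus (7) remains true with any number of communication rounds per period.

*Remark 2.* Consider the damped chain $\ddot z+2\delta\dot z+Kz=v$ with $K>\delta^2I$. The substitution $z\mapsto e^{\delta t}z$ removes the damping and preserves the class (6). Hence (7) also holds for this stable plant if (i) is required with $\rho<e^{-\delta h}$, that is, if the estimator is to converge faster than the estimate $\hat x=0$.

### B. Estimators for observable plants

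To reach the bound (7), groups of nodes will share one copy of the global data.

Fix an integer $1\le p\le N$. Walk once around a spanning tree, and cut this closed walk into blocks of $p$ consecutive *positions*, letting the last block wrap around. We call the blocks *teams*. There are $\lceil2(N-1)/p\rceil$ teams, consecutive positions are neighbors, and each node occupies at most $2\Delta$ positions. Every node chooses one of its positions and is called a *member* of that team.

**Lemma 2.** *Suppose that, at every time $t$, each member of a team needs at most $\sigma$ prescribed linear functions of numbers that are stored at the team's positions throughout $[t-2p,t]$. These values can be delivered on time with additional order and packet size $O(\Delta\sigma p)$.*

*Proof.* At time $t-2p$, a list of at most $\sigma p$ partial sums starts at the first position. It advances by one position per step, and each position adds its own terms. The completed list then travels back and reaches the first position at time $t-2$. Each member copies its entries and holds them until time $t$.

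A new list starts at every step. Each position therefore holds one outgoing list, one returning list and at most $\sigma(p+1)$ waiting numbers. ∎

**Assumption 1.** The pair $(\Phi,C)$ is observable.

This follows from observability of $(A,C)$ unless two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$ [20].

**Theorem 2.** *Under Assumption 1, for every integer $1\le p\le\lceil\sqrt N\rceil$, Problem 1 has a linear periodic solution with $m=O(\Delta\sigma N/p)$ and $b=O(\Delta\sigma p)$. Without disturbances, its error vanishes after finitely many steps.*

*Proof.* Since $\Phi$ is invertible, the rows of $C\Phi^t$ with $t\ge t'$ span $\mathbb R^n$ for every $t'$. We can thus choose rows $c_i$ of $C$ and times $0\le t_1<\dots<t_n$, more than $N$ apart, such that the rows $c_i\Phi^{t_i}$ form an invertible matrix $\mathcal O$.

Divide time into frames of length $T=t_n+3N+1$. In frame $f$, the node that measures $c_ix$ floods its sample at time $fT+t_i$ through the graph. Only one sample is in transit at a time. Each team stores the resulting vector $Y_f\in\mathbb R^n$, with at most $\lceil n/p\rceil$ entries per position, until the end of frame $f+1$.

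The vector $Y_f$ is complete by time $(f+1)T-2p$. By Lemma 2, the nodes can therefore output
$$\hat\chi[t]=E\,\Phi^{t-fT}\mathcal O^{-1}Y_f$$
throughout frame $f+1$. In frame $0$ they output zero.

For $t\ge T$, the error is a periodic linear function of the disturbances during the last $2T$ steps. This gives (i) and (ii). The resource bounds follow from $n\le\sigma N$ and $p=O(N/p)$. ∎

### C. Design with guaranteed $\mathcal H_\infty$-performance

The estimator of Theorem 2 predicts over long horizons, so its levels $\omega,\gamma$ may grow rapidly with $N$. We now remove this defect at the same complexity.

The main step is to realize the dense matrix $\Phi-I-hA$ exactly on undisturbed trajectories. We do so with a filter whose gain is $O(h^2)$ uniformly in $N$.

**Lemma 3.** *Let $A$ be local, with block sizes at most $\sigma$ and absolute row and column sums at most $a$. Let $\theta=ah\le10^{-3}$. There is a periodic filter $(\mathcal Du)[t]=\sum_{j\ge1}D_{t,j}u[t-j]$ with finitely many terms such that*
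$$\sum_jD_{t,j}\Phi^{-j}=\Phi-I-hA,\qquad \|D_{t,j}\|\le c\sqrt\sigma\,\theta^2e^{-j/2},\tag{9}$$
*where $c$ is an absolute constant. If $u[t]=0$ for $t\le0$ and node $k$ holds $u_k[t]$ at time $t$, then the network can supply $(\mathcal Du)_k[t]$ to node $k$ at time $t$, with order and packet size $O(\Delta\sigma\sqrt N)$.*

*Proof.* Use teams of size $p=\lceil\sqrt N\rceil$, of which there are at most $2p$. Put $T=3p$.

*Step 1: a series with one delay per hop.* If $w=ze^{-z}$ and $z$ is small, then [17]
$$z=\sum_{j\ge1}\frac{j^{j-1}}{j!}w^j,\qquad e^z=\sum_{j\ge0}\frac{(j+1)^{j-1}}{j!}w^j.$$
Both series converge for $|w|<1/e$, so the identities hold for $|z|\le1/4$. Since $\|hA\|\le\theta$, we obtain
$$\Phi-I-hA=\sum_{j\ge2}c_j(hA)^j\Phi^{-j},\qquad c_j=\frac{(j+1)^{j-1}-j^{j-1}}{j!}\in[0,e^j].\tag{10}$$

Set $D_{t,j}=c_j(hA)^j$ for $2\le j\le T$. These matrices have norm at most $(e\theta)^j$, which satisfies the bound in (9). The local recursion
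$$\zeta_0=u,\qquad \zeta_j[t+1]=hA\zeta_{j-1}[t]$$
produces $\zeta_j[t]=(hA)^ju[t-j]$, at a cost of $O(\sigma T)$. It remains to realize the tail
$$R=\sum_{j>T}c_j(hA)^j\Phi^{-j}.$$

*Step 2: expressing the tail through two samples per node.* Fix a team. For a scalar coordinate $i$, let $\delta_i$ be the distance from its node to the team's first position. For a row vector $g$ and an integer *level* $r\ge0$, define
$$|g|_r=\sum_i|g_i|\,e^{|\delta_i-rT|}.$$
Locality gives $|gA|_r\le ea|g|_r$. Hence
$$|g\Phi^j|_r\le e^{|j|/100}|g|_r\qquad(j\in\mathbb Z).\tag{11}$$

Given $t$, let $t_0$ be the multiple of $T$ with $3T\le t-t_0<4T$. Let $g^*$ be a row of $R\Phi^{t-t_0}$ that belongs to a member of the team. Members lie within distance $p$ of the first position, and $8\theta\le e^{-4}$. Therefore
$$|g^*|_0\le e^{p+4T/100}\sum_{j>T}(8\theta)^j\le c\theta^2e^{-3T}.$$

We claim that there are finitely many row vectors $g^{(r)}$, with $g^{(r)}$ supported on $\{i:|\delta_i-rT|<T\}$, such that
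$$g^*=\sum_{r\ge0}g^{(r)}\Phi^{-rT},\qquad \|g^{(r)}\|_1\le c\theta^2e^{-3T-rT/2}.\tag{12}$$

Let a vector $g$ at level $r$ stand for $g\Phi^{-rT}$, and start with $g^*$ at level $0$. In one round, split every vector in circulation into three parts:

- The part with $|\delta_i-rT|<T$ is added to $g^{(r)}$ and leaves circulation.
- The part $g_+$ with $\delta_i-rT\ge T$ is replaced by $g_+\Phi^{T}$ at level $r+1$.
- The part $g_-$ with $\delta_i-rT\le-T$ is replaced by $g_-\Phi^{-T}$ at level $r-1$.

Each round preserves the represented sum. Only levels $0\le r\le N/T$ receive nonzero vectors.

By construction, $|g_\pm|_{r\pm1}=e^{-T}|g_\pm|_r$. Together with (11), this shows that the total norm in circulation contracts by a factor of at most $e^{-T/2}$ per round. There are finitely many levels, so the represented remainder tends to zero. Reaching level $r$ takes at least $r$ rounds, which gives $\|g^{(r)}\|_1\le2e^{-rT/2}|g^*|_0$. This proves (12).

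For $j=t-t_0+rT$, use $g^{(r)}$ as the corresponding row of $D_{t,j}$. Do this for all teams and members, and set all remaining $D_{t,j}$ to zero. The identity in (9) follows from (10) and (12). There are at most $\sigma T^2$ rows and $j<(r+4)T$, so
$$\|D_{t,j}\|\le c\sqrt\sigma\,T\theta^2e^{-3T-rT/2}\le c\sqrt\sigma\,\theta^2e^{-j/2}.$$

*Step 3: delivering the samples.* Let node $k$ be the member at position $s_k\in\{0,\dots,p-1\}$ of its team. For each integer $f$, it holds the sample $u_k[fT]$ until time $fT+2s_k$ and then floods it. At time $fT+2s_k+d$, the sample is in transit exactly at the nodes at distance $d$ from $k$.

Suppose that samples $u_k[fT]$ and $u_{k'}[f'T]$ from members of the same team are in transit at the same node and time. Then
$$|(f-f')T+2(s_k-s_{k'})|\le\operatorname{dist}(k,k')\le|s_k-s_{k'}|.$$
Since $T>3|s_k-s_{k'}|$, this forces $f=f'$ and then $k=k'$. Each node thus carries at most $2p$ samples in transit.

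Every team assigns each of the $N$ nodes to one of its positions, with at most $p$ nodes per position. A position stores the last seven samples that have passed it from each node assigned to it.

By (12), the output at time $t$ needs $u_k[t_0-rT]$ only if the distance from $k$ to the team's first position differs from $rT$ by less than $T$. Such a sample passes every position of the team at a time in
$$(t_0-T-p,\ t_0+T+3p)\subset(t-6T,\ t-T).$$
Samples from a given node pass once every $T$ steps. The required sample is therefore in storage throughout $[t-2p,t]$, and Lemma 2 delivers the sums. The schedule is $T$-periodic, and its total cost is $O(\Delta\sigma p)$. ∎

**Assumption 2.** The ideal-link estimator (2) satisfies (3). The absolute row and column sums of $\bar A$ and the norms of $EB$, $\bar C$, $L$ and $W$ are at most $a$. Moreover, $F=\bar A-L\bar C$ satisfies $\|e^{Ft}\|\le\kappa e^{-\alpha t}$ for $t\ge0$, with $\alpha>0$.

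No local detectability is required, and Assumption 1 is not needed below.

**Theorem 3.** *Under Assumption 2, there are $h_0,c>0$, depending only on $a,\kappa,\alpha,\sigma$, with the following property. For every $0<h\le h_0$, Problem 1 has a linear periodic solution of complexity $O(\Delta\sigma\sqrt N)$. Without disturbances, it satisfies*
$$\|\epsilon[t]\|\le\kappa e^{-\alpha ht/2}\|\chi(0)\|.$$
*With disturbances, it satisfies*
$$h\sum_{t\ge0}\epsilon[t]^\top W\epsilon[t]\le(\omega^2+ch)\|v\|^2+(\gamma^2+ch)\|\eta\|_h^2+I_0+ch\|\chi(0)\|^2,$$
*where $\omega,\gamma,I_0$ are those of (3).*

*Proof.* We have $\dot\chi=\bar A\chi+EBv$ and $y=\bar C\chi+\eta$. In this proof we therefore write $x,A,B,C$ for $\chi,\bar A,EB,\bar C$. Choose $h_0\le1$ with $ah_0\le10^{-3}$ and $\alpha h_0\le1/2$; it will be reduced below. With $\mathcal D$ from Lemma 3, define
$$\hat x[t+1]=(I+hA)\hat x[t]+(\mathcal D\hat x)[t]+hL(y[t]-C\hat x[t]),\tag{13}$$
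where $\hat x[t]=0$ for $t\le0$. This estimator has the stated complexity.

*Error dynamics.* The plant satisfies $x[t+1]=\Phi x[t]+w[t]$, where
$$w[t]=\int_0^he^{(h-s)A}Bv(th+s)\,ds.$$
Put $\bar w[t]=\int_0^hBv(th+s)\,ds$. The Cauchy–Schwarz inequality gives $\|w\|_h\le ch\|v\|$ and $\|w-\bar w\|_h\le ch^2\|v\|$.

Extend $x$ to negative times by undisturbed motion, so that $\epsilon[t]=\Phi^tx(0)$ for $t\le0$. Then
$$\Phi^{-j}x[t]=x[t-j]+\sum_{i=1}^j\Phi^{i-1-j}w[t-i].$$
Combining this with (9) and (13), we obtain for $t\ge0$
$$\epsilon[t+1]=(I+hF)\epsilon[t]+(\mathcal D\epsilon)[t]+\bar w[t]-hL\eta[t]+\psi[t],\tag{14}$$
where
$$\psi[t]=w[t]-\bar w[t]+\sum_jD_{t,j}\sum_{i=1}^j\Phi^{i-1-j}w[t-i].$$
By (9), $\|\psi\|_h\le ch^2\|v\|$.

*Property (i).* Define the norm $|u|_*=\sup_{s\ge0}e^{\alpha s}\|e^{Fs}u\|$. It satisfies $\|u\|\le|u|_*\le\kappa\|u\|$. Since $\|I+hF-e^{hF}\|\le ch^2$,
$$|(I+hF)u|_*\le(e^{-\alpha h}+ch^2)|u|_*.\tag{15}$$

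Let $v=0$, $\eta=0$, $\rho=e^{-\alpha h/2}$ and $M=\kappa\|x(0)\|$. Suppose that $|\epsilon[s]|_*\le M\rho^s$ for $0\le s\le t$, which is true for $t=0$. Because $ah$ and $\alpha h/2$ are at most $1/4$, we have $|\epsilon[t-j]|_*\le M\rho^te^{j/4}$ for all $j\ge1$, including $j>t$. Equations (9), (14) and (15) give
$$|\epsilon[t+1]|_*\le(e^{-\alpha h}+ch^2)M\rho^t\le M\rho^{t+1}$$
for small $h_0$. This proves the decay estimate by induction.

*Property (ii).* Let $\epsilon^{\rm id}$ be the error of the ideal-link estimator for the same $x(0)$ and $v$, with noise equal to $\eta[t]$ on $[th,(t+1)h)$. Put
$$S^2=\|v\|^2+\|\eta\|_h^2+\|x(0)\|^2.$$
Assumption 2 gives $\|\epsilon^{\rm id}\|+\|\dot\epsilon^{\rm id}\|\le cS$. Hence $\epsilon^{\rm id}$ differs from its sampled-and-held version by at most $chS$ in $\mathcal L_2$. Integrating its differential equation over one period yields
$$\epsilon^{\rm id}[t+1]=(I+hF)\epsilon^{\rm id}[t]+\bar w[t]-hL\eta[t]+\psi'[t],\qquad\|\psi'\|_h\le ch^2S.$$

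The difference $\tilde\epsilon=\epsilon-\epsilon^{\rm id}$ starts at zero and obeys
$$\tilde\epsilon[t+1]=(I+hF)\tilde\epsilon[t]+(\mathcal D\epsilon)[t]+\psi[t]-\psi'[t].$$
By (15), $\sum_{t\ge0}\|(I+hF)^t\|\le c/h$. By (9), on every finite horizon,
$$\|\mathcal D\epsilon\|_h\le ch^2\big(\|\epsilon\|_h+\|x(0)\|\big)\le ch^2\big(\|\tilde\epsilon\|_h+S\big),$$
where the term $\|x(0)\|$ accounts for negative times. Thus $\|\tilde\epsilon\|_h\le ch(\|\tilde\epsilon\|_h+S)$ on every finite horizon. For small $h_0$, it follows that $\|\tilde\epsilon\|_h\le chS$.

The held version of $\epsilon$ is therefore within $chS$ of $\epsilon^{\rm id}$ in $\mathcal L_2$, and both have norm at most $cS$. Their $W$-weighted energies differ by at most $chS^2$. Applying (3) completes the proof. ∎

*Remark 3.* Theorem 1 concerns exact convergence, as required in [1], and does not exclude a small persistent error. Keeping only the terms $j\le J$ in (10), with $J\ge1$, gives order $O(\sigma J)$. It adds to (14) an input of norm at most $2(8ah)^{J+1}\|\chi[t]\|$. This input is small relative to the state, but it does not decay for an undamped plant.

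## IV. Example: A Chain with Three Kinds of Links

Consider (4) with $I\le K\le\Omega^2I$ and $W=I$. With ideal links, take
$$\dot{\hat z}_k=\hat u_k+(y_k-\hat z_k),\qquad\dot{\hat u}_k=-(K\hat z)_k,$$
where $\hat u_k$ estimates $\dot z_k$. This estimator has the form (2) and order two.

An orthogonal diagonalization of $K$ splits the error matrix into blocks $\left[\begin{smallmatrix}-1&1\\-\beta&0\end{smallmatrix}\right]$ with $1\le\beta\le\Omega^2$. These form a compact family of Hurwitz matrices, so Assumption 2 holds with constants depending only on $\Omega$. By Theorems 1 and 3, for $h\le h_0(\Omega)$ the least sampled complexity is $\Theta(\sqrt N)$. It is attained with $\mathcal H_\infty$-levels independent of $N$.

Between these two cases lie continuous links with a delay $\tau>0$. Consider the estimators
$$\dot\xi_k(t)=F_k\xi_k(t)+L_ky_k(t)+\sum_{|j-k|\le1}M_{kj}\xi_j(t-\tau),\qquad\hat x_k=H_k\xi_k,\tag{16}$$
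with $\xi_k\in\mathbb R^m$ and zero initial history. We call (16) *stable* if it is exponentially stable for $y=0$. Properties (i) and (ii) are now understood in continuous time.

**Theorem 4.** *For every oscillator chain and every $\tau>0$, each stable estimator (16) with property (i) has*
$$m\ge\tfrac1{17}\log_2\frac N{1+\tau\Omega}-1.$$
*Conversely, there is a stable estimator (16) with properties (i) and (ii) and $m=O(\log N)$.*

*Proof of the lower bound.* Put $d=2^{8m+3}$. We show that
$$2N<(md+1)\big((m+2)d+\tau\Omega/\pi\big).\tag{17}$$
The right side is at most $6m^2d^2(1+\tau\Omega)\le432\cdot2^{17m}(1+\tau\Omega)$, so (17) implies the bound. Suppose that (17) fails. Then $d<N$.

Let $H_k'$ be the velocity row of $H_k$. With indeterminates $s,q$, consider the following linear equations in the unknowns $\xi_1,\dots,\xi_{d+1}$:
$$(sI-F_k)\xi_k-q\sum_jM_{kj}\xi_j=L_k\varphi_k(s),\qquad H_k'\xi_k=s\varphi_k(s)\qquad(k\le d).\tag{18}$$
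By stability and (i), the steady-state response to the mode $\lambda$ solves (18) at $(s,q)=(\lambda,e^{-\tau\lambda})$.

We claim that (18) is solvable over the field $\mathbb C(s,q)$. Otherwise, let $r$ be the rank of its coefficient matrix over this field. Some minor of size $r+1$ of the augmented matrix is then a nonzero polynomial, and it vanishes wherever (18) is solvable. Its degree is at most $md$ in $q$ and less than $(m+2)d$ in $s$. After substituting $q=e^{-\tau s}$ and multiplying by $e^{md\tau s}$, Lemma 1 gives (17), contrary to our supposition.

Expand a solution in Laurent series in $q$ over the field $\mathbb F=\mathbb C(s)$, and work modulo power series in $q$. Let $V_k$ be the $\mathbb F$-span of the entries of $\xi_k$ in this quotient, so that $\dim V_k\le m$. For an interval $I$ of nodes, put $V(I)=\sum_{k\in I}V_k$.

Multiplying the first equation in (18) by $(sI-F_k)^{-1}$ gives
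$$V_k\subset q\,V([k-1,k+1]).\tag{19}$$
The second equation then gives
$$H_k'(sI-F_k)^{-1}\sum_jM_{kj}\xi_j=q^{-1}\big(s-H_k'(sI-F_k)^{-1}L_k\big)\varphi_k(s).$$
The coefficient of $q^{-1}$ is nonzero, because $s$ is not a proper rational function. Thus $q^{-1}\in V([k-1,k+1])$.

Iterating (19), we find that $V([k-j,k+j])$ contains an element with a pole of order exactly $j$, whenever this interval lies in $[1,d]$. By triangular elimination, every interval $I\subset[1,d]$ of length $2^i$, $i\ge2$, satisfies
$$V(I)\supset\operatorname{span}\{q^{-1},\dots,q^{-2^{i-2}}\}.$$
If $I'$ and $I''$ are adjacent intervals of this length, then
$$\dim V(I'\cup I'')\le\dim V(I')+\dim V(I'')-2^{i-2}.$$

The largest value of $\dim V(I)/|I|$ therefore drops by at least $1/8$ whenever the length doubles. It is at most $m$ at length $4$. Hence it is negative at length $d=4\cdot2^{8m+1}$, which is impossible. This proves (17).

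*Proof of the upper bound.* Put $Z_k=(\varphi_k,\varphi_{k-1})^\top$. By (5), neighboring nodes satisfy $Z_j=T_{jk}Z_k$ with a polynomial matrix $T_{jk}$ of degree at most two. This holds in both directions, since the forward matrix has a constant nonzero determinant.

A *stage* at node $j$ receives a two-dimensional signal from a neighbor $k$, with delay $\tau$. It applies the filter
$$\frac{Q_i(s)\,T_{jk}(s)}{(s+1)^5},$$
where $Q_i$ is a real polynomial of degree at most two. This filter is stable and strictly proper, and it needs at most ten states.

Start at node $1$ with the signal $Z_1y_1/(s+1)$. After $D$ stages ending at node $k$, the steady-state amplitude on the mode $\lambda$ is
$$\frac{e^{-D\tau\lambda}\,Q(\lambda)}{(\lambda+1)^{5D+1}}\,Z_k(\lambda),\qquad Q=\prod_iQ_i.\tag{20}$$
First route the signal from node $1$ to node $N$ and back. These $2N-2\ge N$ stages can realize any real polynomial $Q$ of degree less than $2N$. All later stages use $Q_i=1$.

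Next distribute the signal along walks of equal length. Fold the integer line onto the path by reflection at $1$ and $N$, and put $J=\lceil\log_2N\rceil$. From the integer $1$, branch into two walks of length $2^{J-1}$, one in each direction. Let each of them branch into two walks of length $2^{J-2}$, and so on.

The leaves all have the same depth and include every even node. Each of the $J$ generations visits an integer at most once, and at most eight integers in the range of the tree fold onto the same node. Every node therefore hosts $O(\log N)$ stages. A second copy of the construction, with one extra stage and its tree rooted at $2$, serves the odd nodes.

Within each copy, $D$ is the same at all leaves. By interpolation on the conjugation-symmetric set $\Lambda$, choose a real $Q$ of degree less than $2N$ that makes the scalar factor in (20) equal to $1$. The first component at a leaf at node $k$ then reproduces $z_k$ on every mode. Two further copies, with the scalar factor equal to $\lambda$, reproduce $\dot z_k$.

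The network is an acyclic connection of stable stages, so it is stable. Since $A$ is diagonalizable, (i) holds. The impulse response from $v$ to the error is a response to an initial state and hence decays exponentially. The response from $\eta$ is that of a stable network. Thus (ii) holds with finite levels. ∎

For fixed $\Omega$ and $\tau$, the results for this example are as follows.

| Links | Least complexity | Estimators covered by the lower bound | Levels of the matching design |
|---|---|---|---|
| Ideal | at most $2$ | – | independent of $N$ |
| Delayed, $\tau>0$ | $\Theta(\log N)$ | stable, of the form (16) | finite |
| Sampled, $0<h\le h_0$ | $\Theta(\sqrt N)$ | all of the form (6) | independent of $N$ |

## V. Conclusion

The size-independent complexity of exact cooperative estimation depends on ideal communication. With sampled links, bounded degree and bounded subsystem size, the worst-case complexity is $\Theta(\sqrt N)$. Neither faster sampling nor continuous nonlinear processing reduces this rate. For sufficiently small sampling periods, the same complexity retains the $\mathcal H_\infty$-performance of a uniformly bounded and uniformly stable ideal-link design up to $O(h)$.

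Three questions remain open. The first is the sharp exponent on particular graph families, such as planar grids. The second is whether Theorem 3 holds with time-invariant gains. The third is whether logarithmic order over delayed links is compatible with $\mathcal H_\infty$-levels independent of $N$.
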